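# A Short Proof of the Invariance Criterion for Partial Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting the effect of an intervention often comes down to finding conditional probabilities that the intervention leaves unchanged. The main theorem of Zhang (2008a) characterizes these probabilities when the causal structure is known only through a partial ancestral graph. Its proof rests on a long analysis of the orientation rules for such graphs. We prove the same theorem from the definitions, without orientation rules or any prior characterization of Markov equivalence. Two observations replace that theory. First, a largest set separating two vertices, taken together with those vertices, is closed under ancestors throughout the equivalence class. Second, the adjacencies of a graph and one separating set for each missing edge determine all of its shortest connecting walks.

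**Keywords:** ancestral graphs, intervention, invariance, m-separation, Markov equivalence

## 1. Introduction

A probability estimated from passive observation can guide an action if we know that the action will not change it. When the causal structure is a known directed acyclic graph (DAG), graphical conditions for such *invariance* are given by Spirtes et al. (1993) and by the *do*-calculus of Pearl (1995). Conditional independence relations, however, determine the structure only up to an equivalence class, which is summarized by a partial ancestral graph (PAG). The main theorem of Zhang (2008a, Theorem 30) gives conditions on the PAG that are necessary and sufficient for every DAG in the class to entail invariance.

The proof of that theorem meets two difficulties. For sufficiency, a connecting path in one graph of the class must be turned into a path whose connecting status can be read off the PAG. This is Lemma 26 of Zhang (2008a), whose proof is left to a dissertation and draws on two of its chapters (Zhang, 2006). For necessity, one must find a graph in the class that has several prescribed edge marks at once. That step uses the completeness theory for the orientation rules of the FCI algorithm (Ali et al., 2005; Zhang, 2006, 2008b).

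Later work has extended the result. Maathuis and Colombo (2015) derive a back-door criterion from it, and Perković et al. (2018) characterize adjustment sets. Jaber et al. (2022) obtain a complete calculus for PAGs, and Chen and Mooij (2026) allow for selection bias. As far as we know, all of these treatments also rely on the theory of orientation rules.

This paper gives a proof that needs none of that theory. Sections 2 and 3 fix the definitions. Section 4 presents the two observations that remove the difficulties, and Section 5 derives the theorem. No outside result is assumed: Appendix A proves the two standard facts that we use, and Appendix B proves the lemmas.

## 2. Causal Bayesian Networks

A *mixed graph* is a finite graph in which two distinct vertices are joined by at most one edge, either directed ($\to$) or bi-directed ($\leftrightarrow$). An edge is *into* a vertex where it has an arrowhead and *out of* a vertex where it has a tail. An asterisk stands for any mark. We write $\mathbf{An}(\mathbf S)$ for the set of ancestors of $\mathbf S$, which includes $\mathbf S$.

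A *walk* is a sequence $\langle V_0,\dots,V_n\rangle$, $n\ge1$, in which consecutive vertices are adjacent. A *path* is a walk without repetitions. A walk is *inside* $\mathbf S$ if all its vertices are in $\mathbf S$. An interior occurrence of a vertex is a *collider* if both of its edges are into it, and a *non-collider* otherwise. A *collider walk* has no non-colliders.

A path between $A,B\notin\mathbf C$ is *m-connecting* given $\mathbf C$ if its non-colliders are outside $\mathbf C$ and its colliders are in $\mathbf{An}(\mathbf C)$. If there is no such path, $\mathbf C$ *separates* $A$ and $B$. In a DAG these notions are d-connection and d-separation.

A causal Bayesian network is a distribution that factorizes along a DAG $\mathcal G$, here over observed variables $\mathbf O$ and latent variables $\mathbf L$. An intervention on $\mathbf X$ replaces the factors of the variables in $\mathbf X$. Throughout, $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf O$ and $\mathbf X\cap\mathbf Y=\mathbf Y\cap\mathbf Z=\emptyset$.

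**Definition 1 (Invariance entailed by a DAG)** *The DAG $\mathcal G$ entails that $P(\mathbf y|\mathbf z)$ is invariant under interventions on $\mathbf X$ if the following hold for all $X\in\mathbf X$ and $Y\in\mathbf Y$, where "connecting path" means a path of $\mathcal G$ that m-connects $X$ and $Y$ given $\mathbf Z\setminus\{X\}$:*

- *(D1) if $X\in\mathbf Z$, no connecting path is into $X$;*
- *(D2) if $X\in\mathbf{An}_{\mathcal G}(\mathbf Z)\setminus\mathbf Z$, there is no connecting path;*
- *(D3) if $X\notin\mathbf{An}_{\mathcal G}(\mathbf Z)$, no connecting path is out of $X$.*

These are the conditions of Spirtes et al. (1993). Zhang (2008a, Proposition 18 and Definition 19) uses the word "entails" in this same graphical sense.

## 3. Ancestral Graphical Models

A mixed graph is *ancestral* if, whenever $A$ is an ancestor of an adjacent vertex $B$, the edge is $A\to B$. A path is *inducing relative to* $\mathbf L$ if its non-colliders are in $\mathbf L$ and each of its colliders is an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ancestral graph in which no inducing path relative to $\emptyset$ joins non-adjacent vertices.

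The *MAG of* a DAG $\mathcal G$ has vertex set $\mathbf O$. Two vertices $A,B$ are adjacent in it when $\mathcal G$ has an inducing path between them relative to $\mathbf L$. The mark at $A$ is a tail if $A\in\mathbf{An}_{\mathcal G}(B)$ and an arrowhead otherwise.

**Proposition 2 (Richardson and Spirtes, 2002)** *This graph is a MAG, and it has the same ancestor relations and separations among $\mathbf O$ as $\mathcal G$.*

MAGs with the same separations are *Markov equivalent*. They have the same adjacencies, as we note in Section 4.

**Definition 3 (PAG)** *The PAG $\mathcal P$ of a Markov equivalence class has the adjacencies of the class. It shows each edge mark on which all MAGs of the class agree, and a circle in place of every other mark.*

We fix $\mathcal P$ from now on and call the MAGs of its class *members*. A DAG is *compatible* with $\mathcal P$ if its MAG is a member.

Write $A\preceq B$, and call $A$ a *possible ancestor* of $B$, if $A=B$ or $\mathcal P$ has a path from $A$ to $B$ on which no edge is into its earlier vertex. By Definition 3, $\preceq$ is the reflexive and transitive closure of the relation "$A\to B$ in some member". We write $\mathbf{PAn}(\mathbf S)$ for the set of possible ancestors of vertices in $\mathbf S$.

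**Definition 4 (Definite m-connecting path)** *An interior vertex of a path in $\mathcal P$ is a definite non-collider if one of its two marks on the path is a tail, or if both are circles and its neighbors on the path are non-adjacent. A path between vertices outside $\mathbf C$ is a definite m-connecting path given $\mathbf C$ if each interior vertex is either a definite non-collider outside $\mathbf C$, or a collider that belongs to $\mathbf C$ or has a directed path to $\mathbf C$ in $\mathcal P$.*

**Definition 5 (Definite visibility)** *An edge $X\to D$ of $\mathcal P$ is definitely visible if $\mathcal P$ has a collider path $\langle V_0,\dots,V_m=X\rangle$ into $X$ such that $V_0$ is not adjacent to $D$, and $V_i\to D$ is in $\mathcal P$ for $1\le i\le m$. We call this path a witness.*

## 4. Separating Sets and Shortest Walks

Call a walk $\mathbf C$-*open* if its colliders are in $\mathbf C$ and its non-colliders are not. Unlike m-connection, this property depends only on the marks along the walk. The following equivalences are standard (Koster, 2002; Richardson, 2003).

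**Proposition 6** *Let $A,B\notin\mathbf C$ be distinct vertices of a mixed graph without directed cycles. If they are joined by one of the following, they are joined by all three:*

- *(a) an m-connecting path given $\mathbf C$;*
- *(b) a walk inside $\mathbf{An}(\mathbf C\cup\{A,B\})$ with no non-collider in $\mathbf C$;*
- *(c) a $\mathbf C$-open walk.*

A walk of type (b) can be trimmed so that $A$ and $B$ occur only at its ends. This gives a useful special case:

> **(F1)** If $A,B\in\mathbf S=\mathbf{An}(\mathbf S)$, then $\mathbf S\setminus\{A,B\}$ separates $A$ and $B$ if and only if no collider walk joins them inside $\mathbf S$.

A collider walk with distinct endpoints contains a collider path between them (Appendix A). So by (F1), two non-adjacent vertices of a MAG are separated by their remaining ancestors. In particular, separations determine adjacencies.

Our first lemma shows how much is determined by a single separating set for each missing edge.

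**Lemma 7** *Let two mixed graphs without directed cycles have the same vertices and adjacencies. Suppose that for each non-adjacent pair, some one set separates the pair in both graphs. Then for every $\mathbf C$ and all distinct $A,B\notin\mathbf C$, the two graphs have the same (possibly empty) set of shortest $\mathbf C$-open walks from $A$ to $B$, regarded as vertex sequences.*

The proof writes the formula for a partial covariance as a formal sum of walks and reads off the terms of lowest degree. Such sums go back to Wright (1934), and Zhao (2024) develops a matrix algebra of walks with bi-directed loops like those we use. The closest results we know are the pairwise Markov theorem of Sadeghi and Lauritzen (2014) and the analysis of minimal m-connecting paths, by means of discriminating paths, in Ali et al. (2009).

To apply Lemma 7 we need separating sets that are shared by many graphs. Possible ancestors provide them.

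**Definition 8 (Admissibility)** *An ancestral graph $\mathcal H$ over $\mathbf O$ is admissible if*

- *(a1) $A\preceq B$ for every edge $A\to B$ of $\mathcal H$; and*
- *(a2) no two distinct vertices $U,V$ that are non-adjacent in $\mathcal H$ are joined by a collider walk of $\mathcal H$ inside $\mathbf{PAn}(U,V)$.*

**Lemma 9** *Every member is admissible.*

The proof takes a largest separating set and observes that no member can add an ancestor to it. Claassen and Heskes (2011) also infer shared edge marks directly from separations, and Perković et al. (2018) use possible ancestors to form adjustment sets.

**Corollary 10** *Admissible graphs with the same adjacencies have the same shortest open walks. An admissible graph with the adjacencies of $\mathcal P$ is a member.*

**Proof** By (a1), $\mathbf{PAn}(U,V)$ is closed under ancestors in any admissible graph. By (a2) and (F1), $\mathbf{PAn}(U,V)\setminus\{U,V\}$ separates $U$ and $V$ whenever they are non-adjacent. So Lemma 7 applies. An admissible graph is a MAG, because an inducing path between $U$ and $V$ is a collider path inside $\mathbf{PAn}(U,V)$. The second claim now follows from the first, Lemma 9 and Proposition 6. ∎

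We record two more consequences. The first is (a2) for walks with two edges.

> **(F2)** If an admissible graph contains $A\ast\!\!\to V\leftarrow\!\!\ast B$ with $A\neq B$ and $V\in\mathbf{PAn}(A,B)$, then $A$ and $B$ are adjacent in it.

> **(F3)** If $A$ and $B$ are non-adjacent in $\mathcal P$, and $V$ is a non-collider on the path $\langle A,V,B\rangle$ in one member, then it is a non-collider in every member and a definite non-collider in $\mathcal P$.

For (F3), note that $V\in\mathbf{PAn}(A,B)$, so (F2) forbids a collider in any member. An arrowhead at $V$ in $\mathcal P$ on one of the two edges therefore forces a tail on the other, and so $V$ is a definite non-collider. Since a circle is a tail in some member, (F3) also shows that a definite m-connecting path is m-connecting in every member.

## 5. Invariance Under Interventions

Following Zhang (2008a, Definitions 19 and 25), we say that $\mathcal P$ *entails* an invariance if every compatible DAG entails it. Fix a vertex $X$, and let $R$ be the set of definitely visible edges out of $X$. For a member $\mathcal M$, let $\mathcal M-R$ be the result of deleting these edges.

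One member will supply all the counterexamples that we need for $X$.

**Lemma 11** *There is a member $\mathcal M^*$ in which*

- *(i) an edge is bi-directed if and only if its endpoints are incomparable under $\preceq$;*
- *(ii) $X$ is an ancestor of every $V$ with $X\preceq V$; and*
- *(iii) every collider path into $X$ becomes a collider path into $X$ in $\mathcal P$ after at most one interior vertex is omitted.*

This is essentially the representative that Zhang (2008a, proof of Lemma 27) obtains from the completeness theory and from Meek (1995). Here we define it directly from $\preceq$, and Corollary 10 shows that it is a member.

The next lemma says that an edge outside $R$ can be used to join collider paths as though it were into $X$. Its proof adapts the argument for Lemma 10 of Zhang (2008a).

**Lemma 12** *Let $q$ be a collider path of $\mathcal P$ from $U$ into $X$. Let $r$ be a collider path of a member $\mathcal M$ from $X$ to $V\ne U$ whose first edge is not in $R$. Then $\mathcal M$ has a collider walk from $U$ to $V$ that uses only vertices of $q$ and $r$.*

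We can now pass from a single member to the PAG. In the next two lemmas, $Y\ne X$ and $\mathbf C\subseteq\mathbf O\setminus\{X,Y\}$.

**Lemma 13** *Let $R'$ be $\emptyset$ or $R$. If $\mathcal M-R'$ has a $\mathbf C$-open walk from $X$ to $Y$ for some member $\mathcal M$, then $\mathcal P$ has a definite m-connecting path from $X$ to $Y$ given $\mathbf C$ with no edge in $R'$.*

The last two lemmas pass between DAGs and MAGs. They play the roles of Lemmas 21 and 22 of Zhang (2008a), and they use the concatenation argument and the added latent parent from Lemmas 9 and 10 there.

**Lemma 14** *Let $\mathcal G$ be a compatible DAG with MAG $\mathcal M$. If $\mathcal G$ has a path into $X$ that m-connects $X$ and $Y$ given $\mathbf C$, then $\mathcal M-R$ has a $\mathbf C$-open walk from $X$ to $Y$.*

**Lemma 15** *Form a DAG $\mathcal G^*$ from $\mathcal M^*$ by replacing each $A\leftrightarrow B$ with $A\leftarrow L_{AB}\to B$, where $L_{AB}$ is a new latent vertex. The MAG of $\mathcal G^*$ is $\mathcal M^*$. This remains true if, for one edge $X\to D$ of $\mathcal M^*$ outside $R$, we add a new latent parent of $X$ and $D$.*

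We are ready for the criterion.

**Theorem 16 (Zhang, 2008a, Theorem 30)** *The PAG $\mathcal P$ entails that $P(\mathbf y|\mathbf z)$ is invariant under interventions on $\mathbf X$ if and only if the following hold for all $X\in\mathbf X$ and $Y\in\mathbf Y$, where "definite path" means a definite m-connecting path between $X$ and $Y$ given $\mathbf Z\setminus\{X\}$:*

1. *if $X\in\mathbf Z$, every definite path starts with a definitely visible edge out of $X$;*
2. *if $X\in\mathbf{PAn}(\mathbf Z)\setminus\mathbf Z$, there is no definite path;*
3. *if $X\notin\mathbf{PAn}(\mathbf Z)$, every definite path is into $X$.*

**Proof** Fix $X$ and $Y$. We show that some compatible DAG violates one of (D1)–(D3) if and only if $\mathcal P$ violates one of (1)–(3).

Suppose that a compatible DAG $\mathcal G$, with MAG $\mathcal M$, violates one of (D1)–(D3).

- If $X\in\mathbf Z$, Lemmas 14 and 13 give a definite path with no edge in $R$. So (1) fails.
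- If $X\in\mathbf{PAn}(\mathbf Z)\setminus\mathbf Z$, then $\mathbf Z$ does not separate $X$ and $Y$ in $\mathcal G$, whichever condition is violated. By Propositions 2 and 6, $\mathcal M$ has a $\mathbf Z$-open walk between them. By Lemma 13 with $R'=\emptyset$, (2) fails.
- If $X\notin\mathbf{PAn}(\mathbf Z)$, the violated condition is (D3). The offending path is directed, since its first collider would be both a descendant of $X$ and an ancestor of $\mathbf Z$. So $\mathcal M$ has a directed path from $X$ to $Y$. A shortest one avoids $\mathbf Z$, and vertices two steps apart on it are non-adjacent because $\mathcal M$ is ancestral. By (F3) it is a definite path. It is not into $X$, so (3) fails.

Conversely, let $p$ be a definite path that violates one of (1)–(3). It is m-connecting in $\mathcal M^*$. Inserting the vertices $L_{AB}$ gives an m-connecting path $p^*$ of the compatible DAG $\mathcal G^*$, whose mark at $X$ is that of $p$ in $\mathcal M^*$.

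- Suppose $p$ violates (1). If $p^*$ is into $X$, then $\mathcal G^*$ violates (D1). Otherwise $p^*$ starts with an edge $X\to D$ outside $R$. Add a latent parent $L$ of $X$ and $D$, and start the path with $X\leftarrow L\to D$ instead. The new DAG violates (D1), and it is compatible by Lemma 15.
- If $p$ violates (2), then $X\in\mathbf{An}_{\mathcal G^*}(\mathbf Z)$ by Lemma 11(ii). So $p^*$ violates (D2).
- If $p$ violates (3), its second vertex $D$ satisfies $X\preceq D$, so $X\to D$ is in $\mathcal M^*$ by Lemma 11(ii). Also $X\notin\mathbf{An}_{\mathcal G^*}(\mathbf Z)$. So $p^*$ violates (D3). ∎

As an illustration, take the class of the graph with edges $A\to V\leftarrow B$ and $V\to W$. The shortest $\{W\}$-open walk from $A$ to $B$ is $\langle A,V,W,V,B\rangle$. By Corollary 10 it is open in every member. This places both arrowheads at $V$ and the edge $V\to W$ in the PAG, so $\langle A,V,B\rangle$ is a definite m-connecting path given $W$. One walk thus certifies both a collider and its directed path to the conditioning set, and the latter needs no separate argument.

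## 6. Conclusion

We have proved both directions of the invariance criterion in its original generality. Both difficulties in the earlier proof are handled by Corollary 10. Its first half yields definite m-connecting paths, and its second half certifies the member from which the counterexamples are built.

Like the original theorem, ours concerns graphs without selection bias. We have not treated the *do*-calculus of Zhang (2008a, Section 4), on which the criterion does not depend. It would be interesting to know whether Lemma 7 also shortens the proofs of the complete calculi of Jaber et al. (2022) and Chen and Mooij (2026).

## Appendix A. Walks and Inducing Paths

Given a walk with distinct endpoints, start at its first vertex, and repeatedly jump to the last occurrence of the current vertex and take the next edge. The result is a path with the same endpoints, which we call the *erasure* of the walk. It depends only on the vertex sequence.

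Each interior vertex of the erasure is entered at an interior position $i$ of the walk and left at an interior position $j\ge i$. Call the vertex *plain* if $i=j$ and *spliced* otherwise. If both occurrences are colliders, the vertex is a collider on the erasure. In particular, the erasure of a collider walk is a collider path.

> **(F4)** Let $w$ be a shortest $\mathbf C$-open walk between two distinct vertices of a graph without directed cycles. Then each spliced vertex is a collider on the erasure, and the stretch of $w$ from its position $i$ to the next visit to $\mathbf C$ is a directed path.

To see this, cut out the part of $w$ between $i$ and $j$. The shorter walk is not open, and it can fail only at the cut. If the vertex were in $\mathbf C$, both occurrences would be colliders and there would be no failure. So it is outside $\mathbf C$ and is a collider at the cut. Hence $w$ enters position $i$ through an arrowhead and leaves through a tail. It then follows directed edges until its next collider, which is its next visit to $\mathbf C$. That collider comes before position $j$, as there is no directed cycle.

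**Proof of Proposition 6** Every vertex of a walk is an ancestor of an endpoint or of a collider, so (a) implies (b). By (F4), the erasure of a shortest open walk is m-connecting, so (c) implies (a).

Now take a walk of type (b). A collider outside $\mathbf{An}(\mathbf C)$ has a directed path, possibly of length zero, that avoids $\mathbf C$ and leads to an endpoint. Substitute this path for the part of the walk between the collider and that endpoint. The walk is still of type (b) and has fewer colliders. Repeat until all colliders are in $\mathbf{An}(\mathbf C)$. Finally, at each collider outside $\mathbf C$, insert a round trip along a shortest directed path to $\mathbf C$. The result is $\mathbf C$-open. ∎

Let $\mathcal M$ be the graph constructed from a DAG $\mathcal G$ in Section 3. Call a walk of $\mathcal G$ between observed vertices *inducing* if all its non-colliders are latent and all its vertices are ancestors of its endpoints. Three facts follow from the definitions.

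- **(I1)** Distinct observed vertices are adjacent in $\mathcal M$ if and only if an inducing walk joins them. Indeed, inducing paths are inducing walks, and the erasure of an inducing walk is an inducing path.
- **(I2)** If the edge between $A$ and $B$ in $\mathcal M$ is into $A$, every inducing walk from $A$ to $B$ starts with an edge into $A$. Otherwise its second vertex is a child of $A$, and so must be an ancestor of $B$, which makes $A$ an ancestor of $B$.
- **(I3)** A concatenation of inducing walks is inducing if each junction is a collider and an ancestor of an endpoint of the whole.

**Proof of Proposition 2** A directed path of $\mathcal G$ between observed vertices breaks at its observed vertices into inducing paths. So the ancestor relations agree, and $\mathcal M$ is ancestral. By (I1)–(I3), the endpoints of an inducing path of $\mathcal M$ are adjacent, so $\mathcal M$ is a MAG.

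For separations we use the merging argument of Spirtes and Richardson (1996). Fix observed $A$, $B$ and $\mathbf C$. A *chain* is a sequence $A=V_0,\dots,V_n=B$ of observed vertices in $\mathbf{An}(\mathbf C\cup\{A,B\})$, with inducing walks joining consecutive terms, such that both walks meeting at any $V_i\in\mathbf C$ are into it. An open walk of $\mathcal G$ gives a chain when cut at its observed vertices. An open walk of $\mathcal M$ gives a chain by (I1) and (I2).

Conversely, any chain concatenates to a walk of type (b) in $\mathcal G$. Take a chain with $n$ least. No $V_i\in\mathbf C$ is an ancestor of $V_{i-1}$ or $V_{i+1}$, since (I3) would then merge its two walks. Also $V_i\ne V_{i+1}$, since otherwise this vertex is outside $\mathbf C$ and the walk between the two terms can be dropped. So $\langle V_0,\dots,V_n\rangle$ is a walk of type (b) in $\mathcal M$. By Proposition 6, m-connection in either graph is equivalent to the existence of a chain. ∎

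## Appendix B. Proofs of the Lemmas

### Proof of Lemma 7

For this proof, add a loop $V\leftrightarrow V$ at every vertex. Deleting a loop from an open walk with distinct endpoints leaves an open walk. So loops affect neither the existence of such walks nor the shortest ones.

Take a variable $t_{UV}$ for each ordered pair of adjacent or equal vertices, and work with integer power series in these non-commuting variables. A walk $w=\langle V_0,\dots,V_n\rangle$ is recorded by the monomial $t_w=t_{V_0V_1}\cdots t_{V_{n-1}V_n}$. Let $I_{\mathbf C}$ be the diagonal indicator matrix of $\mathbf C$. For a matrix $Q$ of series without constant terms, put

$$\Phi_{\mathbf C}(Q)=Q-QI_{\mathbf C}Q+QI_{\mathbf C}QI_{\mathbf C}Q-\cdots .$$

Fix either graph, and let $T_{UV}$ be the sum of $t_w$ over its walks from $U$ to $V$ that have no collider. Then $T(I_{\mathbf C}T)^k$ enumerates walks cut into collider-free pieces at $k$ interior visits to $\mathbf C$. If $K$ is the set of collider positions of a walk and $N$ is its set of interior visits to $\mathbf C$, its coefficient in $\Phi_{\mathbf C}(T)$ is therefore $\sum_{K\subseteq J\subseteq N}(-1)^{|J|}$. This is $\pm1$ if $K=N$ and zero otherwise. Hence

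$$\Phi_{\mathbf C}(T)_{AB}=\sum_{w\text{ a }\mathbf C\text{-open walk from }A\text{ to }B}\pm\, t_w. \tag{B.1}$$

Let $\mathbf W_{UV}$ be the common separating sets. Given series $c_{UV}$ without constant terms, consider the system

$$Q_{UV}=c_{UV}\quad(U,V\text{ adjacent or equal}),\qquad \Phi_{\mathbf W_{UV}}(Q)_{UV}=0\quad(\text{otherwise}).$$

Each equation of the second kind expresses $Q_{UV}$ through products of two or more entries of $Q$. The terms of each degree are thus determined by those of lower degree, so the system has exactly one solution without constant terms. Let $S$ be the solution for $c_{UV}=t_{UV}$. It is the same for both graphs.

Let $\theta$ be the substitution $t_{UV}\mapsto T_{UV}$. It respects sums and products, so $\theta(S)$ solves the system for $c_{UV}=T_{UV}$. By (B.1) and Proposition 6, so does $T$. Therefore $T=\theta(S)$, and

$$\Phi_{\mathbf C}(T)_{AB}=\theta\big(\Phi_{\mathbf C}(S)_{AB}\big).$$

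Now $\theta(t_{UV})$ is $t_{UV}$ plus terms of higher degree, so $\theta$ preserves the lowest-degree part of every nonzero series. By (B.1), the shortest open walks are exactly those recorded in the lowest-degree part of $\Phi_{\mathbf C}(S)_{AB}$, and there are none if this series is zero. This description is the same for both graphs. ∎

### Proof of Lemma 9

Condition (a1) holds by the description of $\preceq$ in Section 3. Let $U,V$ be non-adjacent. All members have the same sets separating them, so let $\mathbf W$ be a largest one and put $\mathbf S=\mathbf W\cup\{U,V\}$.

In any member $\mathcal M$, the set $\mathbf W'=\mathbf{An}_{\mathcal M}(\mathbf S)\setminus\{U,V\}$ also separates $U$ and $V$, because a walk of type (b) for $\mathbf W'$ is of type (b) for $\mathbf W$. Hence $\mathbf W'=\mathbf W$. So $\mathbf S$ is closed under ancestors in every member, and it therefore contains $\mathbf{PAn}(U,V)$. Now (F1) gives (a2). ∎

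### Proof of Lemma 11

Call the classes of the equivalence relation $A\preceq B\preceq A$ *buckets*, borrowing a term from Jaber et al. (2018).

*Step 1: if $D$ is adjacent to $A$ and $A\not\preceq D$, then $D$ is adjacent to the whole bucket of $A$.* (Compare Lemma 4.1 of Ali et al., 2005.) Every vertex of the bucket reaches $A$, within the bucket, along edges that are each directed forward in some member. By induction it suffices to treat a vertex $A'$ of the bucket with $A'\to A$ in some member. That member contains $A'\to A\leftarrow\!\!\ast D$, and $A\preceq A'$. So (F2) applies.

*Step 2: ordering the buckets.* An order of a vertex set is *perfect* if the earlier neighbors of each vertex form a clique. By (F2), a topological order of any member is perfect on each bucket.

If a set has a perfect order, then any clique $K$ in it is an initial segment of some perfect order. This familiar property of chordal graphs follows by induction. Let $V$ be the last vertex, so that its neighbors form a clique $N$. If $V\notin K$, order the rest with $K$ first and put $V$ last. If $V\in K$, order the rest with $N$ first, put $V$ in front, and permute the initial clique $N\cup\{V\}$ so that $K$ comes first.

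Choose a perfect order of each bucket, with $X$ first in its own.

*Step 3: the construction.* Write $A\lhd B$ if $A\preceq B$ and either the two lie in different buckets or $A$ comes earlier in their common bucket. This is a strict partial order. Give $\mathcal M^*$ the adjacencies of $\mathcal P$, with $A\to B$ when $A\lhd B$, and with bi-directed edges between incomparable vertices. Then $\mathcal M^*$ is ancestral and satisfies (a1) and (i). On an edge between $A$ and $B$ in different buckets, an arrowhead at $A$ means $A\not\preceq B$, so that arrowhead is also in $\mathcal P$.

An edge within a bucket is directed, so on a collider path its tail must be at an endpoint. Suppose a collider path begins $U\to A\leftarrow\!\!\ast D$, with $U$ and $A$ in one bucket. Then $A$ can be omitted:

- If $D$ is in the same bucket, it is the other endpoint, and it is adjacent to $U$ because the order is perfect.
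- Otherwise Step 1 gives an edge between $U$ and $D$, and by construction it has the same marks as the edge between $A$ and $D$.

Consequently, a shortest collider path violating (a2) has no edge within a bucket. It is then a collider path in every member, contrary to Lemma 9. So $\mathcal M^*$ is admissible, and it is a member by Corollary 10.

*Step 4: properties (ii) and (iii).* For $V\neq X$ with $X\preceq V$, take a shortest path $\langle X=V_0,\dots,V_n=V\rangle$ with $V_0\preceq\dots\preceq V_n$. Vertices two steps apart on it are non-adjacent, so by (F2) it has no collider in $\mathcal M^*$. Its first edge is out of $X$, because $X$ is first in its bucket. The path is therefore directed, which proves (ii).

No edge within a bucket is into $X$. So on a collider path into $X$, only the first edge can lie within a bucket, and in that case there is a second edge, which does not. Omitting the second vertex as in Step 3 leaves a collider path into $X$ whose edges all join different buckets. The arrowheads of such a path are in $\mathcal P$, which proves (iii). ∎

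### Proof of Lemma 12

If $r$ is into $X$, concatenate $q$ and $r$. Otherwise $r$ starts with an edge $X\to D$. Write $q=\langle U=V_0,\dots,V_m=X\rangle$. If $D$ lies on $q$, switch from $q$ to $r$ at $D$. If $U\to D$ is in $\mathcal M$, take that edge and continue along $r$.

In the remaining case, let $j<m$ be the largest index such that $V_j$ is not a parent of $D$ in $\mathcal M$. Suppose $V_j$ is not adjacent to $D$. If some member had $V_i\leftarrow\!\!\ast D$ with $i>j$, then $\langle V_j,\dots,V_i,D\rangle$ would violate (a2) in that member. So $V_i\to D$ is in $\mathcal P$ for all $i>j$. But then $\langle V_j,\dots,V_m\rangle$ is a witness for $X\to D$, contrary to the hypothesis on $r$.

Thus $V_j$ is adjacent to $D$. Since the ancestral graph $\mathcal M$ contains $V_j\ast\!\!\to V_{j+1}\to D$, the edge is not $D\to V_j$. Hence it is $V_j\leftrightarrow D$. Follow $q$ to $V_j$, take this edge, and continue along $r$. ∎

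### Proof of Lemma 13

*Step 1: $\mathcal M-R'$ is admissible for every member $\mathcal M$.* By Lemma 9, we need only check (a2) for the endpoints of a deleted edge $X\to D$. Suppose a collider path of $\mathcal M-R$ joins them inside $\mathbf{PAn}(X,D)=\mathbf{PAn}(D)$. Apply Lemma 12 to a witness $\langle V_0,\dots,X\rangle$ for $X\to D$ and this path. The result is a collider walk from $V_0$ to $D$ inside $\mathbf{PAn}(V_0,D)$, contrary to Lemma 9.

*Step 2: the path.* By Corollary 10, a single sequence $w$ is a shortest $\mathbf C$-open walk from $X$ to $Y$ in all the graphs $\mathcal M-R'$. Let $p$ be its erasure, which has no edge in $R'$. By (F4), a spliced vertex is a collider on $p$ and has the same directed path to $\mathbf C$ in every member, and so also in $\mathcal P$. A plain vertex in $\mathbf C$ is a collider in every member, and so in $\mathcal P$. A plain vertex $V\notin\mathbf C$ is a non-collider in every member. It remains to show that it is a definite one.

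*Step 3: non-colliders.* Let $A,B$ be the neighbors of $V$ on $p$, so that $A,V,B$ are consecutive on $w$. If $A$ and $B$ are non-adjacent in $\mathcal P$, apply (F3). Otherwise it suffices to show that the edge between them is directed in $\mathcal P$. For if it is $A\to B$, say, then in every member $V$ is a parent of $A$ or of $B$, hence an ancestor of $B$, and so $V\to B$ is in $\mathcal P$.

Edges of $R'$ are directed in $\mathcal P$, so assume the edge is not in $R'$. In any member, skipping $V$ shortens $w$, and so must change the collider status of $A$ or of $B$. Suppose it changes that of $A$. Then the marks at $A$ on its edges to $V$ and to $B$ differ. Since $A\to V$ would force $V\to B$ and hence $A\to B$, we must have $A\leftarrow\!\!\ast V$ and $A\to B$, with $A$ a collider on $w$. The case of $B$ is symmetric. So in every member, the edge between $A$ and $B$ is directed out of a collider of $w$.

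Name the vertices so that it is $A\to B$ in $\mathcal M^*$, where we then also have $V\to B$. Let $A'$ be the other neighbor of this occurrence of $A$ on $w$. Every member has $A'\ast\!\!\to A$, so $A'\neq B$.

Suppose some member $\mathcal M$ has $B\to A$. Then $A\preceq B\preceq A$, and (F2) in $\mathcal M-R'$ gives an edge between $A'$ and $B$ that is not in $R'$. In $\mathcal M^*$, if $A'\to A$ then $A'\to B$ because the graph is ancestral, and if $A'\leftrightarrow A$ then $A'\leftrightarrow B$ by Lemma 11(i). Skipping both $A$ and $V$ therefore preserves the marks at $A'$ and at $B$. This gives an open walk of $\mathcal M^*-R'$ shorter than $w$, a contradiction. Hence $A\to B$ is in $\mathcal P$. ∎

### Proof of Lemma 14

We use a policy variable, as in Spirtes et al. (1993). Add to $\mathcal G$ an observed vertex $F$ with the single edge $F\to X$, and let $\mathcal M^+$ be the MAG of the result. Since $F$ is interior to no path, the restriction of $\mathcal M^+$ to $\mathbf O$ is $\mathcal M$. The given path, preceded by $F\to X$, is m-connecting given $\mathbf C\cup\{X\}$. By Propositions 2 and 6, $\mathcal M^+$ has a $(\mathbf C\cup\{X\})$-open walk from $F$ to $Y$. We may assume that it visits $F$ only once.

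If the walk visits $X$, then $X$ is a collider at each visit. The part from the last visit onward is $\mathbf C$-open, and its only edge at $X$ is into $X$. So it lies in $\mathcal M-R$.

Otherwise, let $D\ne X$ be the second vertex of the walk. An inducing path from $F$ to $D$ has $X$ as a collider. Hence $X$ is an ancestor of $D$, and the part $s$ of that path from $X$ to $D$ is an inducing path of $\mathcal G$ into $X$. So $F\to D$ is in $\mathcal M^+$ and $X\to D$ is in $\mathcal M$. Replacing $F$ by $X$ gives a $\mathbf C$-open walk of $\mathcal M$ whose only edge at $X$ is $X\to D$.

Suppose this edge had a witness $\langle V_0,\dots,X\rangle$. Take inducing walks for the edges of the witness and follow them by $s$. By (I2) and (I3), this is an inducing walk from $V_0$ to $D$. By (I1) these vertices are adjacent, a contradiction. So $X\to D$ is not in $R$. ∎

### Proof of Lemma 15

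In either DAG the latent vertices have no parents, so the ancestor relations among $\mathbf O$ are those of $\mathcal M^*$. Each edge of $\mathcal M^*$ gives an inducing path. It remains to exclude an inducing path between vertices $U,V$ that are non-adjacent in $\mathcal M^*$.

On such a path, read each segment $A\leftarrow L\to B$ with $L$ latent as $A\leftrightarrow B$. This gives a collider path inside $\mathbf{PAn}(U,V)$. By (a2) for $\mathcal M^*$, it must use the additional edge $X\leftrightarrow D$. Name the endpoints so that $X$ precedes $D$ on the way from $U$ to $V$. The part from $X$ to $V$, with $X\to D$ in place of $X\leftrightarrow D$, is a collider path $r$ of $\mathcal M^*$.

If $U=X$, then $r$ violates (a2). Otherwise the part from $U$ to $X$ is a collider path of $\mathcal M^*$ into $X$. Lemmas 11(iii) and 12 then give a collider walk of $\mathcal M^*$ from $U$ to $V$ inside $\mathbf{PAn}(U,V)$, which again violates (a2). ∎
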